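# The vocabulary limit of molecular codes and the geometry of meaning space

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Tlusty's one-way model, a molecular code balances error-load, diversity and cost. We ask how many meanings this balance can ever call for. For a compact metric space of meanings, the *vocabulary limit* V is the least number of meanings that suffices for every set of symbols, every reading matrix and all weights. It is the size of the smallest set onto which the space can be randomly rounded without changing mean distances. It equals two exactly when the distances, read as correlations, obey all Bell inequalities. For a convex region of a normed plane, a finite limit above six requires a distance that is additive in two linear coordinates. The limit is then the number of crossing points of the billiard paths that leave the corners of the region. We also determine V for every box with an $\ell_q$ distance. For a rectangle with the maximum distance and side ratio $\rho\ge1$, the limit is 6 when $\rho\ge 3/2$. Below 3/2, it is $2lm+l+m+1$ if $\rho=l/m$ in lowest terms, and infinite if $\rho$ is irrational.

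## 1. Introduction

A molecular code assigns meanings, such as amino acids, to symbols, such as codons. In the model of Tlusty [1], three forces shape this assignment. The error-load pulls together the meanings of symbols that are easily confused, the diversity pushes all meanings apart, and the cost charges for specific recognition. The diversity is there to prevent a collapse of the vocabulary. However, it rewards the distance between meanings and not their number. Given a chemistry, that is, a space of available meanings, how large a vocabulary can the three forces ever require?

Earlier work counts meanings in other ways. For a related model, Tlusty proposed a limit set by the topology of the symbol graph [2]. In rate-distortion theory, the output alphabet need not be larger than the input alphabet [3]. Both bounds depend on the symbols. The diversity alone is essentially Rao's quadratic entropy, whose maximizers may retain only a few extreme types [4]. Similarly, two antipodal points suffice to maximize the mean geodesic distance on a sphere [5]. Location theory provides finite sets of candidate sites for weighted sums of distances, but these sets depend on the instance [6, 7].

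Here we look for a limit that depends on the chemistry alone and holds for any number of symbols. Section 2 identifies it with the size of a *core* of the meaning space, adapting the cores of finite valued constraint languages [8]. Section 3 treats two-point cores, for which the coding transition can be located exactly. The main results, in Sections 4 and 5, concern continuous chemistries. They determine the vocabulary limit of every convex region in a normed plane, except for deciding in general when it is 4 or 6. They determine it completely for boxes with $\ell_q$ distances in any dimension.

The answer involves the chess billiard [9]. Grids like those traced by this billiard were used by Karzanov and Hirai to decompose rational metrics in multiflow theory [10, 11], and our upper bound in Theorem 4 is a decomposition of their kind. To our knowledge the converse is new: apart from cores of at most six points, the grid is the only route to a bounded vocabulary in the plane, and every one of its points is needed.

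## 2. The fitness of molecular codes and the limit of their vocabulary

The meanings form a compact metric space $(M,c)$ with at least two points. A *coding system* consists of $n$ symbols, a symmetric stochastic reading matrix $r$, and weights $w_D\ge0$ and $w_C>0$. Its symbol graph joins $i\ne j$ when $r_{ij}>0$. A *code* is a stochastic matrix $p_{i\alpha}$ with finitely many non-zero columns $\alpha\in M$, the meanings that it uses. With $p_\alpha=n^{-1}\sum_i p_{i\alpha}$, the fitness of [1] is

$$H=\sum_{i,j,\alpha,\beta}A_{ij}\,p_{i\alpha}p_{j\beta}\,c(\alpha,\beta)-w_C\,C,\qquad C=\sum_{i,\alpha}p_{i\alpha}\ln\frac{p_{i\alpha}}{p_\alpha},\tag{1}$$

where $A_{ij}=w_D(1-\delta_{ij})-r_{ij}$ combines the diversity and the error-load.

The *vocabulary limit* $V$ is the least $k$ such that, in every coding system, every code is matched or beaten by a code with at most $k$ meanings. If there is no such $k$, then $V=\infty$.

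Two geometric notions control $V$. A *lossless rounding* onto a finite set $K\subset M$ is a random map $f:M\to K$ with

$$\mathbb E\,c(f\alpha,f\beta)=c(\alpha,\beta)\qquad\text{for all }\alpha,\beta\in M.\tag{2}$$

Formally, its law is a Radon probability measure on the compact space $K^M$, or equivalently a consistent family of laws for its restrictions to finite sets.

Next, let $\Pi_k$ be the convex hull of the distance matrices of all $k$-tuples in $M$. It is compact. A set of $k$ meanings is *rigid* if its distance matrix is an extreme point of $\Pi_k$. Equivalently, every random map of this set into $M$ that preserves mean distances is almost surely an isometry. For example, a pair of most distant meanings is rigid.

**Theorem 1.** *(a) $V$ is the supremum of the sizes of rigid sets. It is also the least size of a set onto which $M$ has a lossless rounding, and is infinite if there is none.*

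*(b) If $V<\infty$, call a rigid set of size $V$ a* core. *Every core $K$ admits a lossless rounding that fixes each of its points. Every coding system has an optimal code with meanings in $K$. In every optimal code, the non-zero columns fall into at most $V$ classes of proportional columns.*

*(c) Suppose that $M$ has a rigid set of size $k\ge2$, and let $G$ be a connected graph with a complete minor on $k$ vertices. In some coding system with symbol graph $G$, there is a code strictly fitter than all codes with fewer than $k$ meanings.*

Proportional columns are meanings that the symbols do not distinguish. Part (c) applies to sufficiently long words with single-letter misreadings, since graphs of large average degree have large complete minors [12].

*Proof. Rounding does not lose fitness.* Let $f$ be a lossless rounding onto $K$. Given a code $p$, form the code $fp$ by adding together the columns with the same image. By Eq. 2, the first term of Eq. 1 is unchanged on average. By the log-sum inequality, $C(fp)\le C(p)$, with equality only if all merged columns are proportional. Hence some $fp$ is at least as fit as $p$, and $V\le|K|$. By compactness there is an optimal code on $K$. If $p$ is itself optimal, then almost surely $fp$ is optimal and $C(fp)=C(p)$. This gives the statement about columns.

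*Rigid sets are needed.* Let $X$ be rigid, of size $k\ge2$. The distance matrices of $k$-tuples with a repeated entry form a compact set, whose convex hull misses the matrix of $X$. By separation, there are $\delta>0$ and coefficients $|b_{st}|<1$ such that

$$B(x):=\sum_{s<t}b_{st}\,c(x_s,x_t)\le B(X)-\delta$$

for every tuple $x$ with a repeated entry.

Partition $G$ into $k$ connected, pairwise adjacent blocks of sizes $n_s$, and choose a representative in each. Put $r_{ij}=1/n$ on the edges inside blocks. Divide a total rate $\varepsilon(n_sn_t-b_{st})$ equally among the edges between blocks $s$ and $t$, and put $w_D=\varepsilon$. For small $\varepsilon$, non-negative diagonal entries complete $r$ to a stochastic matrix.

For an assignment $z\in M^n$, let $x$ be its restriction to the representatives. Let $\sigma$ be the largest distance between the meaning of a symbol and that of its representative. Then

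$$\sum_{i<j}A_{ij}\,c(z_i,z_j)\le\varepsilon B(x)+\kappa\varepsilon\sigma-\sigma/n,$$

with $\kappa$ independent of $z$ and $\varepsilon$. Indeed, the terms proportional to $\varepsilon$ add up to $\varepsilon B(x)$ when $z$ is constant on blocks, and they are Lipschitz in $z$. The rates inside blocks contribute at most $-\sigma/n$, by the triangle inequality.

Fix $\varepsilon$ so small that $\kappa\varepsilon\le1/n$. Given a code with fewer than $k$ meanings, draw the $z_i$ independently from its rows. The diagonal terms and the cost only lower the fitness, so $H\le2\varepsilon(B(X)-\delta)$. The code that gives block $s$ the $s$-th point of $X$ has $H\ge2\varepsilon B(X)-w_Cn\ln k$. For small $w_C$, this proves (c) and shows that $V\ge k$.

*A largest rigid set admits a rounding.* Suppose that the sizes of rigid sets are bounded, and let $K$ be a largest one. Take a finite set $Y\supset K$ and write its distance matrix as a convex combination of extreme points of $\Pi_{|Y|}$. Each of these is the distance matrix of a map $g:Y\to M$. The image $g(Y)$ is rigid, since a non-trivial decomposition of its matrix would give one for $g$. As $K$ is rigid, $g$ is an isometry on $K$. Maximality then gives $g(Y)=g(K)$.

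The maps $(g|_K)^{-1}\circ g$ therefore fix $K$, and their mixture satisfies Eq. 2 on $Y$. The laws on $K^M$ with these two properties form a non-empty weak* compact set, which decreases as $Y$ grows. A law in the intersection of these sets is the required rounding. The three steps together give (a) and (b). ∎

We will repeatedly use one property of roundings. Say that $\beta$ is *between* $\alpha$ and $\gamma$ if $c(\alpha,\beta)+c(\beta,\gamma)=c(\alpha,\gamma)$. The defect in the triangle inequality is non-negative, and Eq. 2 preserves its mean. Therefore

$$\beta\text{ between }\alpha\text{ and }\gamma\quad\Longrightarrow\quad f\beta\text{ between }f\alpha\text{ and }f\gamma.\tag{3}$$

For each triple, the maps that violate Eq. 3 form an open null set. Thus Eq. 3 holds for all triples at once on the support of the law, which has probability one.

## 3. Two-meaning codes and their coding transition

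The simplest core has two points. The model then reduces to a mean-field Ising magnet on the symbol graph, however many meanings are available. Let $\Delta$ be the diameter of $M$.

**Theorem 2.** *$V=2$ if and only if there are jointly distributed spins $s_\alpha=\pm1$ with*

$$\mathbb E\,s_\alpha s_\beta=1-2c(\alpha,\beta)/\Delta.\tag{4}$$

*Suppose that this holds and that $w_D(n-1)\ge1$. Let $\lambda$ be the second largest eigenvalue of $r$, and put*

$$w_C^*=\Delta\,(\lambda+w_D).\tag{5}$$

*Then every optimal code is non-coding ($C=0$) when $w_C\ge w_C^*$, and every optimal code has $C>0$ when $w_C<w_C^*$.*

The correlations of finitely many spins form, up to an affine map, the cut polytope, whose defining inequalities are the Bell inequalities for pair correlations [13]. In this purely mathematical sense, a third meaning can pay only if the chemistry violates a Bell inequality.

*Proof.* If $V=2$, a pair at distance $\Delta$ is a core. A lossless rounding onto such a pair is the same thing as a family of spins obeying Eq. 4. The equivalence follows from Theorem 1.

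Write a code on this pair as $p_{i,\pm}=(1\pm\psi_i)/2$, with $\psi=\bar\psi\,\mathbf 1+\xi$ and $\xi\perp\mathbf 1$. Put $\theta=w_D(n-1)-1\ge0$. Eq. 1 becomes

$$H=\tfrac12\Delta\left[n\theta(1-\bar\psi^2)+\xi^{\mathsf T}(r+w_DI)\xi\right]-w_CC.$$

Pinsker's inequality gives $C\ge|\xi|^2/2$, strictly unless $\xi=0$. For $w_C\ge w_C^*$, the maximum is therefore $\Delta n\theta/2$, and it requires $\xi=0$. For $w_C<w_C^*$, take $\bar\psi=0$ and a small eigenvector $\xi$ for $\lambda$. Then $C=|\xi|^2/2+O(|\xi|^4)$, so this code beats all codes with $\xi=0$. Finally, every optimal code on $M$ rounds to an optimal code on the pair with the same cost. ∎

As an example, let the meanings fill a box, with the distance $\sum_k|\alpha_k-\beta_k|$. Choose a coordinate with probability proportional to its range, and cut that range at a uniform point. The side of the cut is a spin obeying Eq. 4, so $V=2$. The same cut works for any compact subset that contains two opposite corners. This includes any compact set of meanings on a line.

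It also includes $\{0,1\}^d$ with the Hamming distance. There the uniform code loses stability at $w_C=\lambda+w_D$, by Eq. 10 of [1]. Eq. 5 shows that the optimal code becomes coding at $d$ times that value.

## 4. Continuous meaning spaces and the effect of the norm

From now on, $M$ is a convex body (compact, convex, with interior points) in a normed space of dimension $d\ge2$, and $c(\alpha,\beta)=\|\alpha-\beta\|$. The coordinates may be thought of as chemical properties. We first show that the domain walls of a lossless rounding are flat and run across the whole body. This is a finite-valued counterpart of the Crofton representation of projective metrics due to Ambartzumian and Alexander [14, 15].

**Lemma.** *Let $K$ be a core of $M$, and $f$ a lossless rounding that fixes it. Almost surely, there are finitely many hyperplanes through the interior of $M$, called* walls, *with positive weights and the following properties. They cut the interior into open cells, one for each $k\in K$. The map $f$ equals $k$ on the cell of $k$, and $k$ lies in its closure. The distance between two points of $K$ is the total weight of the walls that separate their cells.*

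*Proof.* By Eq. 3, the fibres of $f$ are convex. If $\eta$ is the least distance between distinct points of $K$, then

$$\Pr(f\alpha\ne f\beta)\le c(\alpha,\beta)/\eta.\tag{6}$$

Apply this to $k$ and the vertices of a full-dimensional simplex in $M$ arbitrarily close to $k$. It follows that almost surely every fibre has interior points.

For each pair of fibres, choose a hyperplane that weakly separates them. These hyperplanes cut the interior of $M$ into chambers, on each of which $f$ is constant. Give each facet between two chambers a weight, the distance between the two values of $f$. By Eq. 3, the distance between the values at the ends of a generic segment is the total weight of the facets that it crosses.

Consider an interior face of codimension two, where $h$ hyperplanes meet. Let $\omega_1,\dots,\omega_{2h}$ be the weights around it in cyclic order. Opposite chambers can be joined by a segment on either side of the face. Hence any $h$ consecutive weights add up to half the total, and so $\omega_j=\omega_{j+h}$. Since $M$ is convex, the weight is constant along each hyperplane inside $M$.

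Keep the hyperplanes of positive weight. Two generic points have the same image exactly when none of these separates them. Since the fibres are convex and have interior points, the lemma follows. ∎

Call two points of $K$ *neighbours* if no third point of $K$ is between them. By the lemma, this means that exactly one wall separates their cells. A generic segment shows that the neighbour graph is connected and that its graph distance counts separating walls. We record three consequences.

**(i)** Let $v$ be a neighbour of $k$, and let $e\in K$. Either $k$ is between $e$ and $v$, or $v$ is between $e$ and $k$, according to the side of their wall on which the cell of $e$ lies. If $e$ is another neighbour of $k$, the first alternative holds.

**(ii)** Each wall splits $K$ in two, and different walls give different splits. By (i), the splits and their weights can be read off the distances in $K$. Thus *they are not random*, although the positions of the walls are.

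**(iii)** If all of $K$ is between two of its points, then so is all of $M$. This follows from Eq. 2.

**Theorem 3.** *(a) If the norm is strictly convex, or if some finite subset of the normed space does not embed isometrically in $\ell_1$, then $V=\infty$.*

*(b) Let $d=2$. Then $V=2$ if and only if all of $M$ is between two of its points. If $2<V<\infty$, then either the unit ball is a parallelogram, or it is a hexagon and $V=4$.*

*Proof.* (a) Suppose that $V<\infty$. For a strictly convex norm, (i) puts all of $K$ on the line through a pair of neighbours. By (iii), $M$ is then a segment, a contradiction. For any norm, the lemma and Eq. 2 express the metric of each finite subset of $M$ as a non-negative combination of cut metrics. Such a metric embeds in $\ell_1$, and every finite subset of the space has a scaled copy in $M$.

(b) Every norm on the plane has the form $\|z\|=\int|u\cdot z|\,d\nu(u)$, for a finite measure $\nu$ on unit vectors modulo sign [16]. Let $U$ be its support, which has at least two points. The unit ball is a parallelogram if $|U|=2$ and a hexagon if $|U|=3$. A point is between two others exactly when the same holds for their projections on every $u\in U$.

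Suppose that $M$ is between its points $a$ and $b$. Draw $u$ with probability proportional to $|u\cdot(a-b)|\,d\nu$, and cut at a uniform level between $u\cdot a$ and $u\cdot b$. This rounds $M$ losslessly onto $\{a,b\}$. The converse is (iii).

Now let $2<V<\infty$. The neighbour graph is bipartite. If all its degrees were at most two, it would be a path or an even cycle. Every vertex would then lie on a shortest path between the two ends, or between two opposite vertices, and (iii) would give $V=2$. So some point of $K$, which we take as the origin, has three neighbours $v_1,v_2,v_3$.

By (i), $(u\cdot v_i)(u\cdot v_j)\le0$ for all $i\ne j$ and $u\in U$. Each $u\in U$ must therefore be orthogonal to some $v_i$, and so $|U|\le3$.

If $|U|=3$, we may write $U=\{u_1,u_2,u_3\}$, where $u_i$ vanishes on $v_i$ and has strictly opposite signs on the other two. Let $e\in K$. Because of these signs, at most one $v_i$ is between $0$ and $e$. By (i), we may suppose that $0$ is between $e$ and $v_2$, and also between $e$ and $v_3$. Then $u_1\cdot e=0$, and the sign of $u_3\cdot e$ shows that $e=tv_1$ with $t\ge0$.

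Thus $K$ lies on three rays, and distances between different rays add through the origin. Suppose that one ray carries two non-zero points of $K$. Move the innermost one at random to the origin or to the next point, keeping its mean position. This preserves all mean distances in $K$, contrary to rigidity. Hence $V=4$. ∎

## 5. Additive distances and the billiard in meaning space

When the unit ball is a parallelogram, a linear change of coordinates makes the distance additive, $c=|x-x'|+|y-y'|$.

Define the *grid* of $M$ as the smallest family of horizontal and vertical lines with two properties. It contains both lines through each extreme point of $M$. With any line, it contains both lines through each end of the chord that this line cuts from $M$. The grid is traced by a ball that starts at an extreme point and switches between horizontal and vertical motion at the boundary, as in the chess billiard [9]. Let $\Gamma$ be the set of points of $M$ that lie on two grid lines.

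**Theorem 4.** *For a planar convex body with the additive distance, $V\le|\Gamma|$. Moreover, either $V=|\Gamma|$ or $V\in\{2,4,6\}$.*

*Proof. Step 1: rounding to the grid.* Suppose that $\Gamma$ is finite. Then $M$ is a polygon and there are finitely many grid lines. The points of $\Gamma$ divide the boundary into segments. Each segment lies along a grid line or is a diagonal of a grid rectangle, so $M$ is a union of whole and half grid rectangles.

Each strip between consecutive parallel grid lines ends in two boundary segments. Each slanted segment ends one vertical and one horizontal strip. The slanted segments thus link the strips into paths and even cycles.

In one strip of each path or cycle, choose a uniformly placed line parallel to the strip. Propagate it so that the lines of linked strips meet on their common segment. Crossing a strip reverses the orientation of the boundary, so an even cycle maps a segment to itself by the identity. The choice is therefore consistent, and the line in every strip is uniform.

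Move each coordinate to the grid value on its own side of the random line. In a half rectangle the two lines meet on the hypotenuse, so no point is sent to the missing corner. The map takes values in $\Gamma$. In each coordinate it is monotone and preserves the mean, so it satisfies Eq. 2. Hence $V\le|\Gamma|$.

*Step 2: the distribution of the walls.* For the rest of the proof, let $V<\infty$ and take $K$ and $f$ as in the lemma. No wall is slanted. Otherwise, two generic points on one side of it would have a generic point of the other side between them, contrary to Eq. 3.

The walls are determined by the values of $f$ on a countable dense set, so they are random variables. Let $\mu(J)$ be the mean total weight of the vertical walls with abscissa in $J$, and define a similar measure for the horizontal walls. Apply Eq. 2 to two interior points on a horizontal line, whose coordinates avoid the atoms of these measures. This gives $\mu((x,x'))=x'-x$. Therefore

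$$\mu\ \text{ is Lebesgue measure on the }x\text{-range of }M,\tag{7}$$

and likewise for horizontal walls.

In particular, a given point $z\in M$ almost surely lies on no wall, and $fz$ is the point of $K$ that no wall separates from $z$. For boundary points, this follows from Eq. 6 by approximation. Every wall has points of $K$ on both sides, so $K$ and $M$ have the same bounding rectangle.

Call a partition of $K$ into two non-empty parts a *bridge* if it is produced both by a vertical line and by a horizontal line, each missing $K$. Consider a gap between consecutive abscissae of $K$. By Eq. 7, it contains a vertical wall with positive probability. By (ii), its split is then almost surely produced by exactly one wall, of fixed weight. If the split is not a bridge, this wall is always vertical, and by Eq. 7 it is uniform in the gap. The same holds for gaps between ordinates.

*Step 3: no bridge.* Every gap now holds one uniform wall. Thus $f$ rounds each coordinate without bias, so $\mathbb E fz=z$, and it leaves unchanged any abscissa or ordinate that occurs in $K$. It follows that $f$ fixes the following points, which therefore belong to $K$:

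- every extreme point of $M$;
- each end of a horizontal or vertical chord through a point of $K$, since its image stays on that chord and has the same mean;
- every point of $M$ whose abscissa and ordinate both occur in $K$.

Hence $\Gamma\subset K$, and $V=|\Gamma|$ by Step 1.

*Step 4: a bridge.* Order points coordinatewise. We need two facts.

First, $K$ is closed under coordinatewise medians. The median of three points in the plane lies in their convex hull, and it is the only point between each two of them. By Eq. 3, $f$ fixes the median of any three points of $K$.

Second, we have a collapsing rule.

(∗) *Let $P\le Q$ be points of $K$. If every point of $K$ is $\le P$, or $\ge Q$, or between $P$ and $Q$, then no third point of $K$ is between them.*

To see this, round the rectangle spanned by $P$ and $Q$ onto $\{P,Q\}$ as in Section 3, and fix the other points of $K$. This preserves all mean distances in $K$, so by rigidity it is injective on $K$.

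After a reflection, the bridge divides $K$ into a lower left part $K_-$ and an upper right part $K_+$. Let $P=(x_0,y_0)$ be the coordinatewise maximum of $K_-$, and $Q$ the coordinatewise minimum of $K_+$. Both are medians, so they belong to $K$. Both coordinates of $Q$ exceed those of $P$.

Suppose that $K_-\ne\{P\}$. The maximum $P'$ of $K_-\setminus\{P\}$ is also a median, and (∗) for $P',Q$ forces $P'=P$. So $K_-$ contains a point $S$ directly below $P$ and a point $W$ directly to its left.

Let $y_1$ be the next ordinate of $K$ below $y_0$. The split at this gap separates $S$ from $P$, so it is not a bridge. Hence there is almost surely a horizontal wall at a height $t\in(y_1,y_0)$. With positive probability, there is also a vertical wall at an abscissa $s>x_0$ as close to $x_0$ as we please. No point of $K$ lies below the first wall and to the right of the second, so these walls cannot cross inside $M$. But if $S$ were lower than $y_1$, the point $(s,t)$ would be interior to the triangle $SPQ$ for $s$ close to $x_0$.

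Therefore $S=(x_0,y_1)$ is the only point of $K$ directly below $P$. In the same way, $W=(x_1,y_0)$ is the only point directly to its left, where $x_1$ is the next abscissa. Any further point of $K_-$ would be $\le R=(x_1,y_1)$. Then $R$ would be a median, and (∗) would fail for $R,Q$. So $K_-$ is $\{P\}$ or $\{P,S,W\}$. The same argument applies to $K_+$, and $V\in\{2,4,6\}$. ∎

We can now treat chemical properties that vary independently, each over its own range.

**Theorem 5.** *Let $M=[0,a_1]\times\dots\times[0,a_d]$, with all $a_k>0$, carry the $\ell_q$ distance, $1\le q\le\infty$. If $d=1$ or $q=1$, then $V=2$. If $d=2$ and $q=\infty$, let $\rho\ge1$ be the ratio of the sides. Then*

$$V=\begin{cases}6, & \rho\ge 3/2,\\ 2lm+l+m+1, & \rho=l/m<3/2\ \text{ in lowest terms},\\ \infty, & \rho<3/2\ \text{ irrational}.\end{cases}\tag{8}$$

*In all other cases, $V=\infty$.*

For instance, the ratios $1,\ 5/4,\ 4/3,\ 7/5,\ \sqrt2,\ 3/2$ give the limits $5,\ 50,\ 32,\ 83,\ \infty,\ 6$.

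*Proof.* The cases $d=1$ and $q=1$ were treated in Section 3, and Theorem 3(a) covers $1<q<\infty$ with $d\ge2$.

For $q=\infty$ and $d\ge3$, consider the pair $(\pm1,0,0)$ and the triple $(0,1,1)$, $(0,1,-1)$, $(0,-1,1)$. The distances within the two groups add up to 8, and those across add up to 6. For every cut metric the first sum is at most the second, by the pentagonal inequality [13]. So Theorem 3(a) applies again.

*The grid of the rectangle.* For $q=\infty$ and $d=2$, the grid is traced by ordinary billiard paths that leave the corners at 45°. If $\rho$ is irrational, such a path never ends or repeats, and $\Gamma$ is infinite.

If the sides are coprime integers $l$ and $m$, unfolding shows that the path reaches another corner after exactly $lm$ diagonals of unit squares. By reversibility, the two corner-to-corner paths repeat no diagonal and share none. They therefore cover all $2lm$ diagonals. So $\Gamma$ consists of the integer points and the centres of the unit squares, and $|\Gamma|=(l+1)(m+1)+lm$.

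*A bridge requires $\rho\ge3/2$.* In additive coordinates, after scaling, the rectangle is

$$M=\{\,|x-y|\le1,\ \ 1\le x+y\le2\rho+1\,\},$$

with corners $W=(0,1)$, $S=(1,0)$, $N=(\rho,\rho+1)$ and $E=(\rho+1,\rho)$. A core has the same bounding rectangle as $M$, so it contains these four points.

Suppose that a core has a bridge. Since $W,S\le N,E$, a bridge between an upper left and a lower right part would leave all four corners in one part, contrary to Step 4. So the bridge separates $W,S$ from $N,E$. By Step 4, $\rho>1$ and

$$K=\{W,S,P,Q,N,E\},\qquad P=(1,1),\quad Q=(\rho,\rho).\tag{9}$$

The wall between $S$ and $P$ is horizontal, at a height $t$ that is uniform in $(0,1)$. The wall between $P$ and $Q$ has weight $g=2(\rho-1)$. By Eq. 7, for small $\varepsilon$ it is vertical with abscissa $s<1+\varepsilon$ with probability $\varepsilon/g$. The two walls cannot cross inside $M$, so in that event $t\le s-1<\varepsilon$. Hence $\varepsilon/g\le\varepsilon$, that is, $\rho\ge3/2$. For $\rho<3/2$, Steps 1 and 3 now give $V=|\Gamma|$.

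*Six meanings suffice when $\rho\ge3/2$.* Here $g\ge1$. Choose $t$ uniformly in $(0,1)$ and draw the lines $y=t$ and $x=1-t$, which meet on the side $WS$. Draw also a middle line,

$$x=1+gt\quad\text{if }t<\tfrac12,\qquad y=1+g(1-t)\quad\text{if }t>\tfrac12.$$

Since $g\ge1$, it crosses neither of the first two inside $M$. It is vertical or horizontal with equal probability, is uniformly placed in $(1,\rho)$, and determines $t$. Its law is invariant under the central symmetry of $M$. We may therefore apply the same rule from the other end, with the same middle line, and obtain two lines that cut off $N$ and $E$.

The five chords do not cross. They make six cells, each holding one point of Eq. 9, and we send each cell to its point. Give the middle line weight $g$ and the other four weight 1. The distance between any two of the six points is then the total weight of the lines between them. The vertical lines have mean weight 1 per unit length throughout the $x$-range, and likewise the horizontal lines. So Eq. 2 holds, and $V\le6$.

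Since $|\Gamma|\ge8$ for $\rho>1$, Step 3 shows that the core has a bridge. It is then given by Eq. 9, and $V=6$. ∎

## 6. Discussion

In this model, a strong demand for diversity does not by itself produce a rich vocabulary. Suppose that amino acids are compared by the absolute difference of one property, such as polarity. Then no choice of reading matrix or weights makes an optimal code distinguish more than two classes of them. The same is true of any number of independent properties whose differences add. A numerical study that finds more classes with such a distance has not reached the global optimum.

With a Euclidean distance on a convex region of two or more properties, the chemistry imposes no limit at all. For two properties, the intermediate regime $6<V<\infty$ occurs only for polygons with an additive distance and a finite billiard grid.

The vocabulary limit is a worst case over coding systems, and a particular reader may need far fewer meanings. It also counts meanings without measuring their benefit. For a fixed system, the optimal fitness varies continuously with the side ratio in Eq. 8, so the additional meanings required near a rational ratio or near 3/2 bring only a small gain. Our results assume a metric and do not cover squared differences.

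Two geometric problems remain. We have decided when the small cores of Theorems 3 and 4 occur for rectangles, but not for general planar regions. In three or more dimensions, convex bodies other than boxes remain to be classified for norms that embed in $L_1$ and are not strictly convex.
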